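# Graphon-based sensitivity of SIS epidemics to reflected noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-square noise index of the nonlinear SIS model when additive noise is reflected at the ends of $[0,1]$, so that every state remains a fraction. The network has $N$ nodes and is sampled from a piecewise Lipschitz graphon. For any fixed noise level $s>0$ and any fixed normalized infection strength, the index converges at rate $O(\log N/N)$ to a quantity computed from the graphon. We then assume that the leading eigenvalue is simple and that its normalized eigenfunction has infimum $\varphi_*>0$. We determine the leading term of the index in every joint limit of large size, small noise and reproduction number tending to one. At the epidemic threshold, this term is $2s^2\log(1/s)/\varphi_*^2$ if $Ns\log^{3/2}(1/s)\to\infty$, and an explicit multiple of $s^{4/3}N^{-2/3}$ if that quantity tends to zero. In the first regime, sensitivity is therefore set by the least central nodes. For a class of graphons with $\varphi_*=0$, letting $N\to\infty$ first gives a continuous family of critical exponents. Examples show that graphons with the same spectrum can have different exponents.

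## 1. Introduction

The contact network of an epidemic is rarely known link by link. Graphons [1] replace it by a function on the unit square, from which graphs of any size can be sampled. They have been used to approximate centrality measures [2] and to describe Susceptible-Infected-Susceptible (SIS) epidemics in heterogeneous populations [3].

Vizuete, Frasca and Garin [4] used graphons to measure how an SIS epidemic reacts to noise. They added white noise of intensity $\sigma$ to the linearized model, with recovery rate $\delta$, infection rate $\beta$ and adjacency matrix $A$. Below the epidemic threshold, they showed that the stationary mean square of the state is
$$
\frac{\sigma^2}{2N}\sum_{i=1}^N\frac1{\delta-\beta\lambda_i(A)},\tag{1}
$$
and they approximated this index through the eigenvalues of a finite-rank graphon. Only finitely many terms of their approximation involve the graphon. Hence, in their scaling, (1) tends to $s^2:=\sigma^2/(2\delta)$, the value for an isolated node.

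A footnote in [4] points out that the noisy states can be negative, and discusses two remedies. State-dependent noise makes the index zero, while noise with positive mean adds a bias. We consider a third one, which keeps the same noise and reflects each state at $0$ and $1$. This is the continuous-time counterpart of resetting negative states to zero, as is done in simulations of early warning signals [5]. It also lets us keep the nonlinearity, so the index is defined at and above the threshold. We ask which feature of the network then governs the sensitivity.

Mean-field limits of reflected diffusions go back to Sznitman [6]. For diffusions on graphs, Bayraktar and Wu [7] and Le Bris and Poquet [8] proved limits that are uniform in time. They require the interaction to be small compared with the confinement, which excludes a threshold. Order-preserving methods for McKean–Vlasov equations are developed in [9], and weak errors of order $1/N$ for exchangeable systems on the torus are obtained in [10]. The reduction of a critical mean-field system to one slow mode is due to Dawson [11]. The lifting of a random field by a hard wall is known as entropic repulsion [12], [13]. We are not aware of results on its interplay with an epidemic threshold or with centrality.

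The aim of this work is to answer the question for graphs sampled from piecewise Lipschitz graphons. Theorem 1 gives the graphon limit for fixed noise, with error $O(\log N/N)$ and with no condition on rank or stability. Our main result, Theorem 2, gives one formula for the whole critical window, with no relation imposed between size, noise and distance to the threshold. It requires a simple leading eigenvalue and a centrality bounded away from zero. Theorem 3 lets $N\to\infty$ first. It also covers centralities that vanish according to a power law, provided that they dominate the degrees.

Section 2 recalls the facts on graphons that we need. Section 3 defines the index and proves its graphon approximation, and Section 4 studies the threshold. Examples and open questions are in Sections 5 and 6.

## 2. Graphons

### 2.1 Basic Notions

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its operator is $(T_Wf)(u)=\int_0^1W(u,u')f(u')\,du'$, and its degree function is $d_W=T_W1$. Throughout, $W$ is *piecewise Lipschitz*: there is a partition of $[0,1]$ into finitely many intervals of positive length such that $W$ is Lipschitz on each product of two of them. Then $T_Wf$ is piecewise Lipschitz for every integrable $f$.

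The largest eigenvalue $\lambda_1$ of $T_W$ equals its norm on $L^2[0,1]$. When $\lambda_1$ is positive and simple, the *eigenvector centrality* [2] is the function $\varphi\ge0$ with $\int\varphi^2=1$ and $T_W\varphi=\lambda_1\varphi$ everywhere. We set
$$
\varphi_*:=\inf\varphi,\qquad \kappa:=\int_0^1\varphi^3\ge1 .
$$

For vectors we use $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Products of vectors are entrywise, and $|\nabla f|$ is the usual Euclidean norm. For a random variable, $|Z|_2=(\mathbb EZ^2)^{1/2}$. The positive constants $c,C$ may change from line to line.

### 2.2 Sampling and Approximation

A graph $G$ on $N$ nodes is *sampled from $W$* if distinct nodes $i,j$ are joined independently with probability $W(u_i,u_j)$, where $u_i=i/N$. We sample one graph for each $N$, and "almost surely" refers to this sequence. A function $f$ is identified with the vector $(f(u_i))_i$. Let $\tau:=\sqrt{\log N/N}$.

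**Lemma 1 (Sampling).** *Let $f,g$ be piecewise Lipschitz. Almost surely:*

*(i) $\|N^{-1}Af-T_Wf\|_\infty=O(\tau)$ and $\langle g,N^{-1}Af-T_Wf\rangle=O(\tau^2)$.*

*(ii) If $\lambda_1>0$ is simple, then $\lambda_1(A)/N\to\lambda_1$ and $\limsup\lambda_2(A)/N<\lambda_1$. Moreover, the leading eigenvector $v\ge0$ of $A$ with $\|v\|=1$ satisfies $\|v-\varphi\|_\infty\to0$.*

*Proof.* The means of the entries of $N^{-1}Af-T_Wf$ are Riemann-sum errors of order $1/N$. Each entry involves at most $N$ independent terms of size $O(1/N)$. The inner product involves at most $N^2$ independent terms of size $O(N^{-2})$. Hoeffding's inequality and the Borel–Cantelli lemma give (i).

Let $W_G$ be the step graphon of $G$, whose nonzero eigenvalues are those of $A/N$. By [2, Theorem 1], restated as [4, Lemma 1], the operator norm of $T_{W_G}-T_W$ is $O(\tau)$ with probability at least $1-N^{-2}$ for large $N$. This gives the claims on eigenvalues, and $\|v-\varphi\|\to0$. Since $\|N^{-1}A(v-\varphi)\|_\infty\le\|v-\varphi\|$, the eigenvector equations and (i) give uniform convergence. ∎

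## 3. SIS Epidemics with Reflected Noise

### 3.1 The Reflected Noise Index

Measure time in units of $1/\delta$ and set
$$
s^2=\frac{\sigma^2}{2\delta},\qquad b=\frac{N\beta}{\delta},\qquad B=\frac bNA .
$$
Keeping $b$ and $s$ fixed is the scaling of [4]. Our model is
$$
dX_i=\big[-X_i+(1-X_i)(BX)_i\big]dt+s\sqrt2\,dw_i+dL_i^--dL_i^+,\qquad X_i\in[0,1].\tag{2}
$$
Here the $w_i$ are independent Brownian motions. The continuous nondecreasing processes $L_i^-$ and $L_i^+$ increase only when $X_i=0$ and $X_i=1$, respectively. Equation (2) has a unique strong solution, since the domain is convex and the drift is Lipschitz [14].

Reflected Brownian motion in the cube has a time-one density that is bounded below. By Girsanov's theorem and the Cauchy–Schwarz inequality, the time-one kernel of (2) therefore satisfies $P(x,S)\ge c_N|S|^2$ for all Borel sets $S$, with $c_N>0$. Thus $|P(x,S)-P(x',S)|\le1-c_N/4$, and the law of $X(t)$ converges to a unique stationary law.

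**Definition 1 (Reflected noise index).** $\mathcal J_G:=\lim_{t\to\infty}N^{-1}\sum_i\mathbb E[X_i(t)^2]$.

From now on $X$ is stationary, and $\mathbb E$ is taken with the graph fixed. Let $\mathcal L$ be the differential generator of (2). Itô's formula gives finite measures $\Lambda_i^-$ and $\Lambda_i^+$, carried by the lower face $\{x_i=0\}$ and the upper face $\{x_i=1\}$, such that
$$
\mathbb E\,\mathcal Lf=\sum_i\int\partial_if\,d\Lambda_i^+-\sum_i\int\partial_if\,d\Lambda_i^-\qquad\text{for all }f\in C^2 .\tag{3}
$$

### 3.2 The Index of a Graphon

If $(BX)_i$ is replaced by a constant $h\ge0$, node $i$ has a stationary law $\mu_h$ with density
$$
p_h(x)\propto\exp\Big(-\frac{(1+h)x^2-2hx}{2s^2}\Big),\qquad x\in[0,1].
$$
Let $M(h)$ and $Q(h)$ be its first and second moments. Integrating $p_h'$ and differentiating in $h$ give, respectively,
$$
(1+h)M(h)-h=s^2\big(p_h(0)-p_h(1)\big),\qquad \partial_h\,\mu_h(f)=s^{-2}\,\mathrm{Cov}_{\mu_h}\big(f,\,x-x^2/2\big).\tag{4}
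$$

**Lemma 2 (One node).** *The variance of $\mu_h$ is at most $s^2$, and*
$$
0\le M'(h)\le\frac{1-M(h)}{1+h},\qquad \frac{hM'(h)}{M(h)}\le\max\Big\{1-M(0),\frac h{1+h}\Big\}.
$$

*Proof.* We use the Stein kernel $k(x)=p_h(x)^{-1}\int_x^1(x'-M)p_h(x')\,dx'$. It is nonnegative, vanishes at both endpoints, and satisfies $\mathrm{Cov}(x,f)=\mu_h(kf')$. Differentiating $k'+kp_h'/p_h=M-x$ gives
$$
k''+k'p_h'/p_h-(1+h)k/s^2=-1 .
$$
Evaluating at a maximum of $k$ shows that $k\le s^2/(1+h)$. This proves the variance bound and, by (4), the bounds on $M'$.

If $h\le1$, then $p_h(0)\ge p_h(1)$, so $M\ge h/(1+h)$ and $hM'/M\le1-M\le 1-M(0)$. If $h\ge1$, then $M\ge M(1)=1/2$, so $hM'/M\le h/(1+h)$. ∎

Set $t_1=\log(1/M(0))$. By Lemma 2, $\log M$ is $e^{t_1}$-Lipschitz, and there is $\rho\in(0,1)$ such that
$$
|\log M(e^th)-\log M(h)|\le\rho|t|\quad\text{and}\quad hM'(h)\le\rho M(h)\qquad(0\le h\le b,\ |t|\le t_1).\tag{5}
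$$
Hence $m\mapsto M(bT_Wm)$ is a contraction on the measurable functions with values in $[M(0),1]$, for Thompson's metric $\sup|\log(m/m')|$ [15]. This justifies the following definition.

**Definition 2 (Graphon index).** Let $m$ be the unique solution of $m=M(bT_Wm)$ with values in $[0,1]$, and let $h=bT_Wm$. Then $\mathcal J_W:=\int_0^1Q(h(u))\,du$.

Unlike the limit of (1), $\mathcal J_W$ depends on the network even for a stable epidemic with small noise. Let $\Phi$ be the standard normal distribution function, and let $\Psi=\Phi'/\Phi$.

**Proposition 1 (Below the threshold).** *If $b\lambda_1<1$, then*
$$
\lim_{s\to0}\frac{\mathcal J_W}{s^2}=1+b\int_0^1 y\,T_Wy\ \ge\ 1+\frac{2b}{\pi}\iint W,
$$
*where $y$ is the unique nonnegative $L^2$ solution of $y=bT_Wy+\Psi(bT_Wy)$.*

*Proof.* Under $\mu_{sH}$, the variable $x/s$ converges to a normal variable $\mathcal N(H,1)$ conditioned to be positive. Its moments converge locally uniformly in $H\ge0$. Thus the 1-Lipschitz functions $M_s(H)=M(sH)/s$ tend to $M_0(H)=H+\Psi(H)\ge\sqrt{2/\pi}$, and $Q(sH)/s^2\to1+HM_0(H)$. The map defining $y$ is a contraction in $L^2$, and
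$$
(1-b\lambda_1)\|m/s-y\|_{L^2}\le\|(M_s-M_0)(bT_Wy)\|_{L^2}\to0 .
$$
So $h/s\to bT_Wy$ uniformly, and the claim follows. ∎

### 3.3 Graphon Approximation

**Lemma 3 (Comparison).** *For every $k\in[0,\infty)^N$, the vector $X$ can be coupled with a vector $Z$ having independent entries $Z_i\sim\mu_{k_i}$ so that, for all $i$ and both signs,*
$$
|(X_i-Z_i)_\pm|_2\le|((BX)_i-k_i)_\pm|_2 .
$$

*Proof.* Run the stationary one-node processes with constants $k_i$, using the Brownian motions of (2). The difference $X_i-Z_i$ has finite variation, with drift
$$
-(1+k_i)(X_i-Z_i)+(1-X_i)\big((BX)_i-k_i\big).
$$
The reflection terms can only move it towards zero. Therefore
$$
(X_i-Z_i)_\pm(t)\le e^{-t}+\int_0^te^{t'-t}\big((BX(t'))_i-k_i\big)_\pm\,dt' .
$$
Apply Minkowski's inequality, and take a weak limit point of the joint law as $t\to\infty$. ∎

**Theorem 1 (Graphon approximation).** *Let $G$ be sampled from a piecewise Lipschitz graphon $W$. For any fixed $b>0$ and $s>0$, almost surely,*
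$$
|\mathcal J_G-\mathcal J_W|=O\Big(\frac{\log N}N\Big).
$$

*Proof.* Let $\xi=BX-h$. By Lemma 1, $\|Bm-h\|_\infty=O(\tau)$.

*Step 1: $\max_i|\xi_i|_2=O(\tau)$.* For a large constant $K$, let $t_{n+1}=\rho t_n+Ke^{t_1}\tau$ for $n\ge1$. For large $N$ we have $t_n\le t_1$ for all $n$. Define vectors
$$
k^{+,0}=b,\qquad k^{-,0}=0,\qquad k^{\pm,n}=(e^{\pm t_n}h\pm K\tau)_+\quad(n\ge1).
$$
By (5), $|\log M(k_i^{\pm,n})-\log m_i|\le t_{n+1}$ for all $n\ge0$. Fix a sign and put $e_n=\max_i|((BX)_i-k_i^{\pm,n})_\pm|_2$, so that $e_0=0$.

Take $Z$ from Lemma 3 with $k=k^{\pm,n}$. If $K$ is large, then
$$
e^{-t_{n+1}}h_i-K\tau/2\le\mathbb E(BZ)_i\le e^{t_{n+1}}h_i+K\tau/2 .
$$
So $((BZ)_i-k_i^{\pm,n+1})_\pm$ is at most $b$, and it vanishes unless $\pm((BZ)_i-\mathbb E(BZ)_i)\ge K\tau/2$. By Hoeffding's inequality, this event has probability at most $N^{-K^2/(2b^2)}$. The row sums of $B$ are at most $b$, so Lemma 3 gives
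$$
e_{n+1}\le b\,e_n+b\,N^{-K^2/(4b^2)} .
$$
Take $n=\lceil\log N/\log(1/\rho)\rceil$. Then $t_n=O(\tau)$, and $e_n=O(1/N)$ if $K$ is large enough. This proves the claim. Applying Lemma 3 with $k=h$, we now fix $Z$ such that $D=X-Z$ satisfies $\max_i|D_i|_2=O(\tau)$.

*Step 2: cancellation of the first-order error.* By (5), the positive operator $f\mapsto M'(h)\,bT_Wf$ has norm at most $\rho$ for the norm $\sup|f|/m$. Hence there are bounded, piecewise Lipschitz functions $g,\zeta$ with
$$
g=Q'(h)+M'(h)\zeta,\qquad \zeta=bT_Wg .
$$
Let $f_i(x)=x^2+\zeta_ix$, and define
$$
\chi_i(x)=\frac1{s^2p_{h_i}(x)}\int_x^1\big(f_i-\mu_{h_i}(f_i)\big)p_{h_i},\qquad \psi_i(x)=(1-x)\chi_i(x).
$$
These functions are bounded and Lipschitz, uniformly in $i$ and $N$. Fubini's theorem and (4) give $\mu_{h_i}(\psi_i)=g_i$. Moreover, $\chi_i$ vanishes at $0$ and $1$, and
$$
s^2\chi_i'+(h_i-(1+h_i)x)\chi_i=\mu_{h_i}(f_i)-f_i .
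$$
Applying (3) to a primitive of $\chi_i$ yields $\mathbb Ef_i(X_i)-\mu_{h_i}(f_i)=\mathbb E[\psi_i(X_i)\xi_i]$. We average over $i$ and obtain
$$
\mathcal J_G-\langle1,Q(h)\rangle+\langle\zeta,\mathbb ED\rangle=\langle g,\mathbb E\xi\rangle+\mathbb E\langle\psi(X)-\psi(Z),\xi\rangle+\mathbb E\langle\psi(Z)-g,\xi\rangle .
$$
The second term on the right is $O(\tau^2)$ by Step 1. In the third term, write $\xi=BD+(BZ-h)$. Since $(BZ)_i$ is independent of $Z_i$, this term equals $\mathbb E\langle B(\psi(Z)-g),D\rangle=O(N^{-1/2}\tau)$. Finally, by Lemma 1,
$$
\langle g,\mathbb E\xi\rangle-\langle\zeta,\mathbb ED\rangle=\langle Bg-\zeta,\mathbb ED\rangle+\langle g,Bm-h\rangle=O(\tau^2).
$$
Since $\langle1,Q(h)\rangle=\mathcal J_W+O(1/N)$, the proof is complete. ∎

## 4. Sensitivity at the Epidemic Threshold

### 4.1 Preliminary Estimates

In this subsection and the next, the parameters vary with $N$ and may depend on the graph.

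**Assumption 1.** The eigenvalue $\lambda_1>0$ is simple and $\varphi_*>0$. As $N\to\infty$, we have $s\to0$ and $\epsilon:=1-\beta\lambda_1(A)/\delta\to0$, where $\epsilon$ may have either sign.

Fix a sequence of graphs for which Lemma 1(ii) holds, and let $N$ be large. Then $b$ is bounded and $c\le v_i\le C$. We use the coordinates $y=x/s\in[0,1/s]^N$, in which
$$
\mathcal L=\Delta+F\cdot\nabla,\qquad F(y)=-y+(1-sy)\,By .
$$
Identity (3) holds in these coordinates, and $\Lambda_i^\pm$ now denote the correspondingly rescaled measures. Write
$$
a=\langle v,y\rangle,\qquad z=y-av,\qquad r=\|y\|\le1/s .
$$
For some fixed $\gamma\in(0,1)$ we have
$$
\langle z,Bz-z\rangle\le-\gamma\|z\|^2,\qquad |(By)_i-(1-\epsilon)av_i|\le b\|z\|,\qquad 0\le(By)_i\le Ca .\tag{6}
$$
With $q=\langle v,y\,By\rangle$, it follows that
$$
\mathcal La=-\epsilon a-sq,\qquad 0\le q\le Ca^2,\qquad |q-\kappa a^2|\le Ca\|z\|+o(1)a^2 .\tag{7}
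$$

**Lemma 4 (Upper boundary).** *Under Assumption 1, $\mathbb Ee^{Kr^2}\le e^{o(s^{-2})}$ for every fixed $K>0$. For large $N$, each $\Lambda_i^+$ has mass at most $e^{-1/(5s^2)}$.*

*Proof.* We have $\langle y,F\rangle\le|\epsilon|r^2-\gamma\|z\|^2-s\langle y^2,By\rangle$. If $\|z\|/r$ is below a small constant, then (6) gives $(By)_i\ge cr$ for all $i$. Otherwise $\gamma\|z\|^2\ge cr^2\ge csr^3$. In both cases $\langle y,F\rangle\le|\epsilon|r^2-csr^3$. For $f=e^{Kr^2}$ this gives
$$
\mathcal Lf\le2Kf\,\big[1+(|\epsilon|+2K/N)r^2-csr^3\big].
$$
The bracket is at most $-1$ when $r$ exceeds some $r_0=o(1/s)$, and at most $1+r_0^2$ otherwise. By (3), $\mathbb E\mathcal Lf\ge0$. Hence $\mathbb Ef\le(2+r_0^2)e^{Kr_0^2}$.

Next take $f=e^{y_i^2/4}$. Then $\mathcal Lf\le f\,[\tfrac12-\tfrac14y_i^2+Cry_i]\le Ce^{Cr^2}$. By (3), the mass of $\Lambda_i^+$ equals $2se^{-1/(4s^2)}\mathbb E\mathcal Lf$, and the first claim completes the proof. ∎

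**Lemma 5 (Alignment with the centrality).** *Under Assumption 1, let $\alpha\to\infty$ with $s\alpha\to0$. For fixed $\theta\in(0,1)$, define*
$$
D_\theta=\big(1+\|z\|-\theta(a+\alpha)\big)\,\mathbf 1\{\|z\|>\theta(a+\alpha)\}.
$$
*Then, for every fixed $K$, we have $\mathbb ED_\theta^3\le e^{-K\alpha^2}$ for large $N$.*

*Proof.* Let $\Xi=\sqrt{1+\|z\|^2}-\theta a$. Then $|\nabla\Xi|^2\le4/N$ and $|\partial_i\Xi|\le C/(Ns)$. On the $i$th lower face we have $z_i=-av_i\le0$, so $\partial_i\Xi\le0$ there. By (6),
$$
-\langle z,y\,By\rangle=-\langle z^2,By\rangle-a\langle zv,By\rangle\le Ca^2\|z\| .
$$
Together with (6) and (7), this gives
$$
\mathcal L\Xi\le2-\gamma\sqrt{1+\|z\|^2}+|\epsilon|a+Csa^2\le2-\gamma\Xi+\frac Cs\,\mathbf 1\{sa>c\theta\}.
$$
Let $f=e^{\lambda\Xi}$ with $\lambda=K'\alpha$ and $K'$ fixed. Then $\max f=e^{o(s^{-2})}$, because $s\alpha\to0$. By Lemma 4 and Markov's inequality, the event $\{sa>c\theta\}$ and the upper faces contribute $o(1)$ to (3). Therefore
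$$
\mathbb E\big[f\cdot(\gamma\Xi-2-4\lambda/N)\big]\le1 .
$$
Put $\Xi_0=(3+4\lambda/N)/\gamma=o(\alpha)$. The last inequality implies
$$
\mathbb Ef\le1+\mathbb E[f\cdot(\Xi_0-\Xi)_+]\le1+e^{\lambda\Xi_0}=e^{o(\alpha^2)} .
$$
Since $f\ge e^{K'\theta\alpha^2}D_\theta^3$ when $\lambda\ge3$, it suffices to choose $K'>K/\theta$. ∎

### 4.2 The Index in the Critical Window

**Theorem 2 (Critical window).** *Let $G$ be sampled from a piecewise Lipschitz graphon, and let Assumption 1 hold. Define*
$$
V(a)=\frac{\epsilon a^2}2+\frac{\kappa sa^3}3,\qquad \eta=|\epsilon|+s+\frac1N,\qquad \ell=\frac{\sqrt{2\log(1/\eta)}}{\varphi_*}.
$$
*Then, almost surely,*
$$
\mathcal J_G=(1+o(1))\;s^2\,\frac{\int_\ell^\infty a^2e^{-NV(a)}\,da}{\int_\ell^\infty e^{-NV(a)}\,da}.\tag{8}
$$

*Proof.* We identify the limit law of $a$ on its natural scale.

*Step 1: scales.* Let $a_1$ be the unique positive solution of $Na_1V'(a_1)=1$, and set
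$$
\alpha=\max\{\ell,a_1\},\qquad \omega=\frac1{N\alpha^2}+|\epsilon|+\kappa s\alpha .
$$
Then $\alpha\to\infty$. Since $a_1\le|\epsilon|/(\kappa s)+(\kappa Ns)^{-1/3}$, we also have $s\alpha\to0$. It is enough to prove (8) along subsequences on which
$$
\frac1\omega\Big(\frac1{N\alpha^2},\ \epsilon,\ \kappa s\alpha\Big)\to(c_0,c_1,c_2),\qquad \frac\ell\alpha\to t_*\in[0,1].
$$
Here $c_0+|c_1|+c_2=1$. Also $c_1+c_2\ge c_0$, with equality if $t_*<1$. Put $P(t)=c_1t+c_2t^2$. From $\epsilon+\kappa s\alpha\ge1/(N\alpha^2)$ we get
$$
\epsilon+\kappa sa/2\ge\omega/2\qquad\text{for }a\ge4\alpha .\tag{9}
$$
From $\eta/\alpha^2\le\omega\le\kappa\eta\alpha$ we get
$$
\omega=\exp\big(-(\varphi_*^2t_*^2/2+o(1))\alpha^2\big).\tag{10}
$$
In particular, Lemma 5 gives $(\mathbb ED_\theta^3)^{1/3}=o(\omega)$.

*Step 2: a corrector for the lower boundary.* We use a perturbed test function, in the spirit of [16]. For $H\ge2$ and a set $I$ of nodes, let
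$$
e_H=\frac1{e^{H^2/2}-1},\qquad \chi(x)=e_H\big(e^{(H-x)_+^2/2}-1\big),\qquad \tilde a=a+\frac1N\sum_{i\in I}v_i\int_{y_i}^\infty\chi .
$$
We have $\chi(0)=1$, $0\le\chi(x)\le e^{-Hx/2}$ and $\chi'=-(H-x)_+(\chi+e_H)$. Thus $\tilde a\in C^2$, $0\le\tilde a-a\le1$ and $0\le N\partial_i\tilde a\le v_i$. Moreover $\mathcal L\tilde a=\mathcal La+S_1+S_2$, where
$$
S_1=\frac{e_H}N\sum_{i\in I}v_i(H-y_i)_+,\qquad S_2=\frac1N\sum_{i\in I}v_i\big[H-(1-sy_i)(By)_i\big]\chi(y_i).
$$
By (3), Lemma 4 and $\omega\ge s$, for any $I$ (including $I=\emptyset$),
$$
\mathbb E\,\mathcal Lf(\tilde a)\le o(\omega)\qquad\text{if }0\le f'\le C.\tag{11}
$$
If $I$ contains all nodes, then $\partial_i\tilde a=0$ on the $i$th lower face, so
$$
\mathbb E\,\mathcal Lf(\tilde a)\ge0\qquad\text{if }f'\ge0 .\tag{12}
$$

Fix $t_0>t'>t_*$. Let $I$ contain all nodes, take $H=t'\varphi_*\alpha$, and let $\theta$ be small. By (10), $S_1\le He_H=o(\omega)$. We always have $S_2\le H$. Suppose that $\tilde a\ge t_0\alpha$ and $D_\theta=0$. Then (6) and $sH\to0$ give $(1-sy_i)(By)_i\ge H$ whenever $y_i\le H$, so $S_2\le0$. Also, on $\{\tilde a\ge t_0\alpha\}$, the inequality $y_i\le H$ forces $|z_i|\ge c\alpha$. Consequently, on $\{\tilde a\ge t_0\alpha\}$,
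$$
\mathcal L\tilde a\le\mathcal La+o(\omega)+C\alpha D_\theta,\qquad 0\le1-N|\nabla\tilde a|^2\le C\|z\|^2/\alpha^2 .\tag{13}
$$

*Step 3: moments.* Use this corrector with $t_0=5$ and $t'=2$, and let $U=(\tilde a/\alpha-5)_+$. If $U>0$, then $a\ge\max\{4,U\}\,\alpha$. For small $\theta$, (7) and (9) then give $\mathcal La\le-\omega a/2+CD_\theta$. By (12) and (13),
$$
0\le\mathbb E\,\mathcal L(U^3)\le\mathbb E\big[3U^2(-\omega U/2+\omega+CD_\theta)+6\omega U\big].
$$
Hölder's inequality shows that $\mathbb EU^3$ is bounded, and hence so is $\mathbb E(a/\alpha)^3$. Since $\|z\|\le\theta(a+\alpha)+D_\theta$ for every $\theta$, we get $\mathbb E\|z\|^2=o(\alpha^2)$.

Pass to a subsequence on which $a/\alpha$ has a limit law $\varpi$. Then
$$
\frac{\mathcal J_G}{s^2\alpha^2}\to\int t^2\,d\varpi,\qquad \mathbb E\Big|\frac{\mathcal La}{\omega\alpha}+P\Big(\frac a\alpha\Big)\Big|\to0 .\tag{14}
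$$

*Step 4: the limit equation.* Let $g\ge0$ be smooth with compact support in $\mathbb R$, and let $f'(x)=\alpha^{-1}g(x/\alpha)$. Then
$$
\mathcal Lf(\tilde a)=\alpha^{-2}g'(\tilde a/\alpha)\,|\nabla\tilde a|^2+\alpha^{-1}g(\tilde a/\alpha)\,\mathcal L\tilde a .
$$
With $I=\emptyset$, (11) and (14) give $\int(c_0g'-Pg)\,d\varpi\le0$. If $g$ is supported in $(t_*,\infty)$, then (12), (13) and (14) give the opposite inequality. In the sense of distributions on $\mathbb R$,
$$
c_0\varpi'+P\varpi\quad\text{is a nonnegative measure that vanishes on }(t_*,\infty).\tag{15}
$$

*Step 5: $\varpi$ has no mass below $t_*$.* Let $0<t_0<t_*$, and choose $k>1$ with $k^2t_0<t_*$. This time we correct only the least central nodes:
$$
I=\{i:v_i\le k\varphi_*\},\qquad H=k^2t_0\varphi_*\alpha .
$$
Since $\varphi$ is piecewise Lipschitz, $|I|\ge cN$. By (10), $\omega=o(e_H)$.

On $\{\tilde a\le t_0\alpha\}$ we have $av_i\le H/k$ for $i\in I$, as well as $\mathcal La\ge-C\omega\alpha$ and $S_2\ge-C\alpha$. If in addition $D_\theta=0$ with $\theta$ small, then (6) gives $S_2\ge0$, and
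$$
S_1\ge\frac{e_H}N\sum_{i\in I}v_i(H-av_i-z_i)\ge c\,e_H\alpha .
$$
Take $f,g$ as in Step 4, with $g$ supported in $(-1,t_0)$. These bounds give
$$
\mathcal Lf(\tilde a)\ge c\,e_H\,g(\tilde a/\alpha)-C\omega-CD_\theta .
$$
By (11), $\mathbb Eg(\tilde a/\alpha)\le C\omega/e_H\to0$. Hence $\varpi([0,t_*))=0$.

*Step 6: identification of $\varpi$.* If $c_0>0$, then (15) shows that $\varpi'$ is locally a signed measure, so $\varpi$ has a density. By (15) and Step 5, this density is proportional to
$$
\exp\big(-(c_1t^2/2+c_2t^3/3)/c_0\big)\,\mathbf 1\{t>t_*\}.\tag{16}
$$

If $c_0=0$, we claim that $\varpi$ is the unit mass at $1$. When $t_*=1$, this follows from (15) and Step 5, because $P>0$ on $(1,\infty)$. When $t_*<1$, we have $P(t)=t(t-1)/2$, and (15) shows that $\varpi$ is carried by $\{0,1\}$. It remains to prove that $p:=\varpi(\{0\})$ is zero.

In this case $\epsilon<0$ and $|\epsilon|\sim\kappa s\alpha\sim\omega/2$. Let
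$$
a_0^2=\max\{1,(N|\epsilon|)^{-1}\}=o(\alpha^2),\qquad \vartheta=(N|\epsilon|a_0^2)^{-1}\le1,\qquad f(a)=\tfrac12\log(a^2+a_0^2).
$$
Then $0\le f'\le\min\{1,1/a\}$. With $x=a/a_0$,
$$
\mathcal Lf(a)=|\epsilon|\,\Theta-sqf'(a),\qquad \Theta=\frac{\vartheta+(1-\vartheta)x^2+x^4}{(1+x^2)^2}\ge0 .
$$
By (11) and (7), $\mathbb E\Theta\le1-p+o(1)$.

On the other hand, $\Theta\to1$ uniformly on $\{a\ge\alpha/2\}$. Also, $\Theta\ge c$ with probability tending to one. Indeed, if $\vartheta=1$ then $\Theta\ge1/2$, and otherwise $a_0=1$ and $\Theta\ge a^4/(1+a^2)^2$. Lemma 3 with $k=0$ bounds the $y_i$ from below by independent variables with mean tending to $\sqrt{2/\pi}$ and variance at most $1$. So $a\ge c$ with probability tending to one. We conclude that $\mathbb E\Theta\ge1-p+cp-o(1)$, which forces $p=0$.

*Step 7: the right side of (8).* Substitute $a=\alpha t$. The exponent becomes $-N\omega\alpha^2\,V_N(t)$, where $N\omega\alpha^2\to1/c_0\in[1,\infty]$ and $V_N(t)\to c_1t^2/2+c_2t^3/3$ locally uniformly. By (9), $V_N'(t)\ge t/2$ for $t\ge4$, which controls the tails.

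If $c_0>0$, dominated convergence gives the law (16). If $c_0=0$, the limit of $V_N$ has its unique minimum over $[t_*,\infty)$ at $t=1$, and the normalized measure concentrates there. In both cases the right side of (8), divided by $s^2\alpha^2$, tends to $\int t^2d\varpi>0$. Comparing with (14) completes the proof. ∎

**Corollary 1 (Scaling laws).** *Under the hypotheses of Theorem 2, almost surely,*
$$
\mathcal J_G\sim\begin{cases}
\dfrac{2s^2}{\varphi_*^2}\log\dfrac1\epsilon&\text{if }\epsilon\ge\max\{s,1/N\},\\[3mm]
\dfrac{2s^2}{\varphi_*^2}\log\dfrac1s&\text{if }\epsilon=0\text{ and }Ns\log^{3/2}(1/s)\to\infty,\\[3mm]
\dfrac{s^{4/3}}{\Gamma(1/3)}\Big(\dfrac3{\kappa N}\Big)^{2/3}&\text{if }\epsilon=0\text{ and }Ns\log^{3/2}(1/s)\to0 .
\end{cases}
$$

*Proof.* In the first two cases, $\log(1/\eta)$ is equivalent to $\log(1/\epsilon)$ and to $\log(1/s)$, respectively. There $\alpha=\ell$ and $c_0=0$, so $\mathcal J_G\sim s^2\ell^2$. In the third case $\ell=o((Ns)^{-1/3})$, so the integrals in (8) can be taken from $0$ and evaluated. ∎

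**Remark 1 (Interpretation).** Informally, $y_i$ is close to a normal variable with mean $av_i$ and unit variance. Reflection at zero then adds infection at a rate of roughly $e^{-a^2v_i^2/2}$, which is largest at the least central nodes. The level $\ell$ is where this input falls to the size $\eta$ of the other forces on $a$. This is the mechanism of entropic repulsion [12], [13], acting on the leading eigenvector.

### 4.3 Graphons with Vanishing Centrality

The factor $\varphi_*^{-2}$ suggests a different law when $\varphi_*=0$. We find it in the regime where $N\to\infty$ first, in which Theorem 1 reduces the problem to $\mathcal J_W$.

**Theorem 3 (Critical exponents).** *Let $W$ be piecewise Lipschitz with $\lambda_1>0$ simple. Let $b=1/\lambda_1$ and $s\to0$.*

*(i) If $\varphi_*>0$, then $\mathcal J_W\sim2s^2\log(1/s)/\varphi_*^2$.*

*(ii) Suppose that $d_W\le C\varphi$, and that $|\{\varphi\le t\}|\sim c_Wt^\nu$ as $t\to0$ for some $c_W,\nu>0$. Then*
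$$
\mathcal J_W\sim\Big(\frac{c_W\,\nu\,I_\nu}\kappa\Big)^{\frac2{\nu+3}}s^{\,2-\frac2{\nu+3}},\qquad I_\nu=\int_0^\infty t^\nu\Psi(t)\,dt .
$$

*Proof.* In this proof, norms and inner products are those of $L^2[0,1]$. Note that $d_W\le C\varphi$ also holds in case (i). Let $y=m/s$. By (4) and the explicit form of $p_h$,
$$
y-bT_Wy+hy=\Psi_s,\qquad \Psi_s=\sqrt{1+h}\;\Psi\Big(\frac{h}{s\sqrt{1+h}}\Big)+O(e^{-c/s^2}),\tag{17}
$$
uniformly on $[0,1]$. In particular, $\Psi_s$ is bounded.

Testing (17) against $sm$ gives $\langle m,m-bT_Wm\rangle+\langle m^2,bT_Wm\rangle=O(s)$. Both terms are nonnegative. By the spectral gap, the component of $m$ orthogonal to $\varphi$ tends to zero. The second term is then $\kappa\langle\varphi,m\rangle^3+o(1)$. Hence $\|m\|\to0$, and $\|h\|_\infty\le b\|m\|\to0$.

Write $y=a\varphi+z$ with $z\perp\varphi$. Projecting (17) gives
$$
\|z\|=O(1)+o(a),\qquad \langle\varphi,hy\rangle=\langle\varphi,\Psi_s\rangle .\tag{18}
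$$
If $a$ were bounded along a subsequence, $h/s$ would be uniformly bounded. The left side of the last identity would then tend to zero, and the right side would not. So $a\to\infty$ and $\|z\|=o(a)$.

The pointwise identity $z=bT_Wz+\Psi_s-hy$ now gives $\|z\|_\infty=o(a)$. Therefore $|h/s-a\varphi|\le b\,d_W\|z\|_\infty=o(a)\varphi$. As $\Psi$ is decreasing, (18) becomes
$$
\kappa sa^2\sim R\big((1+o(1))a\big),\qquad R(x):=\int_0^1\varphi\,\Psi(x\varphi).\tag{19}
$$

In case (i), $\log R(x)\sim-\varphi_*^2x^2/2$ as $x\to\infty$, so $a^2\sim2\log(1/s)/\varphi_*^2$. In case (ii), dominated convergence gives
$$
xR(x)=-\int_0^\infty\big(t\Psi(t)\big)'\,|\{\varphi\le t/x\}|\,dt\sim c_W\nu I_\nu\,x^{-\nu},
$$
so (19) yields $\kappa sa^{\nu+3}\to c_W\nu I_\nu$. In both cases, the variance bound of Lemma 2 gives $\mathcal J_W=\|m\|^2+O(s^2)\sim s^2a^2$. ∎

## 5. Examples

Consider rank-one graphons $W(u,u')=w(u)w(u')$ with $\int w^2=1/3$. Their only nonzero eigenvalue is $1/3$, so they share the threshold $b=3$ and the graphon index of [4]. Their centrality is $\varphi=\sqrt3\,w$. At $b=3$, Theorem 3 gives the following.

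| Graphon | $\mathcal J_W$ as $s\to0$ |
|---|---|
| $w\equiv1/\sqrt3$ (Erdős–Rényi) | $2s^2\log(1/s)$ |
| Two blocks, with $w=\varrho/\sqrt3$ on a block of size at most $1/2$ and $0<\varrho<1$ | $2\varrho^{-2}s^2\log(1/s)$ |
| $w(u)=u$ | $\tfrac23\,I_1^{1/2}\,s^{3/2}$ |

In the second row, a community with centrality $\varrho=1/10$ multiplies the leading term by $100$, however small its fixed size. The convergence is not uniform in that size.

The third row belongs to the family $w(u)=u^k$ with $k\ge1$, for which $\nu=1/k$. At its threshold, this graphon has exponent $(4k+2)/(3k+1)$. Every exponent in $(4/3,3/2]$ therefore occurs for a Lipschitz graphon of rank one.

## 6. Conclusion

We have analyzed the noise index of nonlinear SIS epidemics whose states are kept in $[0,1]$ by reflection. On graphs sampled from a piecewise Lipschitz graphon, the index has a graphon limit at every fixed infection strength and noise level, and the spectrum does not determine this limit. When the leading eigenvalue is simple and $\varphi_*>0$, formula (8) describes the whole critical window. Apart from $N$ and $\epsilon$, the network enters it only through $\varphi_*$ and $\kappa$.

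Some questions remain open. We have no rate of convergence in (8), and we have not treated the joint limit in $N$ and $s$ when $\varphi_*=0$. Our estimates also use the density of the graph through (6), so sparse networks will need other arguments.
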